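# The Optimal Accuracy of Sampled Consensus in Heterogeneous Networks with Analytic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely heterogeneous agents can agree when they measure only their diffusive coupling signal, once every $h$ time units. The graph is undirected and connected, may switch arbitrarily, and has nonzero Laplacian eigenvalues in a known interval $[\lambda_-,\lambda_+]$. For first-order linear agents with a stable average and analytic disturbances of radius $\tau$, the best steady-state root-mean-square disagreement that can be guaranteed for all network sizes is
$$\exp\Big(-(1+o(1))\sqrt{\tfrac{2\pi\tau}{h}\log\tfrac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}}\Big),\qquad h\to0 .$$
The lower bound holds for all causal controllers, even nonlinear and centralized ones. A linear distributed protocol attains it, whereas sampled PID control leaves an error of order at least $h^2$. The protocol is equally accurate for Lipschitz analytic nonlinear agents, as long as their average stays in a forward invariant set on which analyticity is uniform. On fixed graphs the law holds with $\sqrt{\lambda_\pm}$ in place of $\lambda_\pm$, and is optimal among linear controllers.

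## I. Introduction

Generators in a grid, vehicles in a platoon and clocks in a sensor network must agree on one trajectory although no two of them obey the same equations [2]. Under linear coupling, exact agreement requires a shared internal model [3]. Without one, proportional coupling leaves an error of the order of the inverse gain [4]–[6].

Burbano and di Bernardo [1] removed this error with a distributed PID action, for first-order linear agents with a negative average pole and constant disturbances (see also [7]). They identified agreement under heterogeneity, disturbances and noise together as the open problem behind their work. The error returns once the mismatch between agents varies in time, as it does for fluctuating loads or nonidentical oscillators.

Several remedies have since been developed. Repeated integral actions reject polynomial signals [8], [9], and adaptation removes linearly parametrized mismatch [10]. Discontinuous, funnel and sliding-mode couplings give exact agreement from continuous measurements [11]–[13]. Under sampling with period $h$, however, the standard guarantee for a sliding mode of fixed order is a power of $h$ [14]. Discrete-time designs based on the averaged dynamics give errors that decrease with the step [15]. Feedforward estimators average bandlimited signals very accurately, but need agents that know their own signal and exchange many variables [16].

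Some limits are also known. The Laplacian eigenratio bounds the instability that identical sampled agents may have [17]. In online optimization, the condition number bounds the convergence rate of algorithms with an internal model [18], and the tracking error for targets with bounded increments [19]. To our knowledge, the best accuracy attainable by sampled diffusive coupling of smooth heterogeneous agents has not been determined, even in order of magnitude.

This paper determines it for analytic data, including the constant in the exponent. We construct a protocol that needs no model of the agents and whose error is exponentially small in $h^{-1/2}$. It covers unstable, nonlinear and chaotic agents under the assumptions of Section III. We then prove that no causal controller has a better worst-case exponent on switching graphs, and no linear controller on fixed graphs.

We borrow several ideas. The conformal maps in the protocol come from gain-margin optimization [20], applied to consensus in [21]. Letting an order grow to gain exponential accuracy is familiar from averaging [22] and sigma-delta modulation [23]. The switching lower bound uses a resisting oracle in the sense of [24]. Its main difficulty is that the oracle must answer with true Laplacians, having nonnegative weights.

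## II. Mathematical Preliminaries

For a stack $v=(v_1,\dots,v_N)$ of vectors in $\mathbb R^d$, let $\|v\|^2=N^{-1}\sum_i|v_i|^2$, with inner product $\langle\cdot,\cdot\rangle$. A bar denotes the average over nodes. Matrices of size $N$ act on the node index, and $\Pi=I-N^{-1}\mathbf 1\mathbf 1^T$.

Fix $0<\lambda_-<\lambda_+$ and set
$$c=\frac{\lambda_++\lambda_-}2,\qquad q_s=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-},\qquad q_f=\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}} .$$

**Definition II.1.** $\Omega_N$ is the set of Laplacians of undirected graphs on $N$ nodes with nonnegative weights and $\lambda_-\le\lambda_2\le\lambda_N\le\lambda_+$.

Thus a symmetric Laplacian $\mathcal L=c(\Pi+\Delta)$ lies in $\Omega_N$ exactly when $\Delta$ has spectral norm at most $q_s$.

For a sequence $(z_k)_{k\ge0}$, let $\|z\|_h^2=h\sum_ke^{2kh}\|z_k\|^2$. We write $\zeta$ for the unit delay and $\mathbb D_h=\{|\zeta|\le e^h\}$. By Parseval's identity, a rational filter $H(\zeta)$ with no poles in $\mathbb D_h$ has gain at most $\max_{\mathbb D_h}|H|$ in this norm.

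Laplace transforms $\hat\psi(s)$ are always evaluated at $s=-1+i\omega$, and $\|\cdot\|_2$ is the $L^2$ norm in $\omega$. If $\varphi=e^t\psi\in H^1(\mathbb R)$, then
$$\|(\psi(kh))_k\|_h^2\le\frac1\pi\int(1+h^2\omega^2)\|\hat\psi\|^2\,d\omega. \tag{1}$$
This follows by summing $h\|\varphi(kh)\|^2\le2\int_{kh}^{kh+h}(\|\varphi\|^2+h^2\|\dot\varphi\|^2)\,dt$.

**Lemma II.1.** For every $\eta>0$ there is a real rational function $B$, with all zeros and poles in the open left half-plane, such that
$$|B(i\omega)|\le e^{-(1-|\omega|)_+},\qquad B(s)=1-\frac{B_1}s+O(s^{-2})\ \ (s\to\infty),\qquad B_1\le\frac{1+\eta}\pi .$$

The proof is in Appendix A.

## III. Problem Formulation

Consider the agents and measurements
$$\dot x_i=f_i(t,x_i)+u_i,\quad x_i\in\mathbb R^d,\qquad y_k=\mathcal L_k\big(x(kh)+\nu_k\big). \tag{2}$$
The Laplacians $\mathcal L_k\in\Omega_N$ are unknown, and $\nu_k$ is sensor noise with $\|\nu_k\|\le\nu_*$. As in [1], agent $i$ sees only the $i$th entry of the diffusive signal. The disagreement is $x^\perp=\Pi x$.

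In the *switching case* the $\mathcal L_k$ are arbitrary and we put $q=q_s$. In the *fixed case* they are all equal and we put $q=q_f$. Given $\tau>0$, define
$$\mu=\sqrt{\frac{2\pi\tau}h\log\frac1q}. \tag{3}$$

The benchmark is the model of [1] with time-varying disturbances.

**Definition III.1.** Fix $M,\tau>0$ and $0<\rho_0\le\kappa$. A *linear network* has $d=1$ and $f_i=\rho_ix_i+\delta_i(t)$, where $|\rho_i|\le\kappa$, $\bar\rho\le-\rho_0$, and
$$\|\delta^{(p)}(t)\|\le Mp!\,\tau^{-p}\qquad(p\ge0,\ t\ge0). \tag{4}$$
We write $\mathbf P=\operatorname{diag}\{\rho_i\}$.

Individual agents may be unstable. Condition (4) holds for disturbances that are holomorphic and bounded by $M$ in the strip $|\operatorname{Im}t|<\tau$.

**Definition III.2.** A *causal controller* chooses the integrable input $u$ on $[kh,kh+h)$ as a Borel function of $y_0,\dots,y_k$. It may be centralized and time-varying, and may depend on $N$ and $\mathbf P$. It is *linear* if these functions are linear.

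With $\nu_*=0$, let
$$\varepsilon_s(h)=\inf_{\text{controllers}}\ \limsup_{t\to\infty}\ \sup\|x^\perp(t)\| .$$
The supremum runs over all $N\ge2$, all linear networks, all $\|x(0)\|\le1$ and all sequences in $\Omega_N$. Define $\varepsilon_f(h)$ in the same way, using fixed graphs and linear controllers.

**Theorem III.1.** As $h\to0$,
$$\sqrt h\,\log\frac1{\varepsilon_s(h)}\to\sqrt{2\pi\tau\log\frac1{q_s}},\qquad \sqrt h\,\log\frac1{\varepsilon_f(h)}\to\sqrt{2\pi\tau\log\frac1{q_f}} .$$
Both exponents are approached by linear distributed protocols that have $O(h^{-1/2})$ states per agent and use neither $N$ nor $\mathbf P$.

The theorem follows from Corollary IV.1 and Theorems V.1 and V.2 by letting $\eta\to0$.

We prove the upper bound for nonlinear agents. Let
$$g(t,\xi)=\big(f_i(t,\xi)-\bar f(t,\xi)\big)_{i\le N},\qquad \mathcal D=\partial_t+\bar f\cdot\nabla_\xi$$
be the mismatch and the derivative along the averaged dynamics.

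**Assumption A.** The $f_i$ are continuous and $\kappa$-Lipschitz in $x_i$. There is a closed set $\mathcal K\subset\mathbb R^d$, forward invariant for $\dot\xi=\bar f(t,\xi)$, such that the $f_i$ are smooth near $[0,\infty)\times\mathcal K$ and, on that set,
$$\|\mathcal D^pg\|\le Mp!\,\tau^{-p},\qquad\|\partial_\xi\mathcal D^pg\|\le Mp!\,\tau^{-p}\qquad(p\ge0). \tag{5}$$

The second norm is the induced one. The averaged dynamics need not be contractive.

## IV. Convergence Analysis

Fix $\eta\in(0,1/2)$. In this section, the constants $C$ and the meaning of "small $h$" depend only on $\eta,\tau,\lambda_\pm,\kappa,M$, unless stated otherwise.

### A. Step 1: The Protocol

Put $\sigma=(1-\eta)\tau$, $m=\lceil(1-\eta)\mu\rceil$, $r=e^{-h}$ and $\varpi=\tan\frac{mh}{2\sigma}$. Note that $m$ is of order $h^{-1/2}$. With $B$ from Lemma II.1, define
$$G(\zeta)=\Big(\frac{r(1-\zeta)}{1-r^2\zeta}\Big)^2B\Big(\frac1\varpi\,\frac{1-r\zeta}{1+r\zeta}\Big)^m,\qquad F=\frac G{G(0)} . \tag{6}$$
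The first factor supplies the integral action. The second attenuates each frequency as much as an analytic signal requires.

**Lemma IV.1.** For small $h$ the following hold.

1. $q|F|\le\tilde q:=q^{\eta^2/2}<1$ on $\mathbb D_h$.
2. There are real rational filters $H_\vartheta$, $0\le\vartheta\le1$, with the denominator of $F$ and numerators of degree $O(m)$ depending smoothly on $\vartheta$. They satisfy $H_0=1$, $H_1=\zeta$, and $|H_\vartheta|\le C$ on $\mathbb D_h$.
3. Both $\Psi(s)=F(e^{-sh})$ and $\Psi(s)=e^{-s\vartheta h}-H_\vartheta(e^{-sh})$ satisfy
$$\Psi(0)=0,\qquad|\Psi(-1+i\omega)|\le C\min\{1,e^{\sigma|\omega|-m}\}. \tag{7}$$

The proof is in Appendix B. Let $\gamma=\frac14(\lambda_-^{-1/2}+\lambda_+^{-1/2})^2$ and
$$\ell=\frac{1-F}{c(1-q^2)F}\ \ \text{(switching case)},\qquad \ell=\gamma\,\frac{(1-F)(1-q^2F)}F\ \ \text{(fixed case)}.$$
Starting from rest, every agent applies the same law to its own entry of $y$:
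$$U_k=(\ell(\zeta)y)_k,\qquad U(kh-\vartheta h)=(H_\vartheta(\zeta)U)_k\ \ (k\ge1),\qquad u=-\dot U. \tag{8}$$
Since $\ell(0)=0$, the input on $[kh-h,kh)$ uses only $y_0,\dots,y_{k-1}$. The function $U$ is continuous, $U(0)=0$, and $\bar u=0$. The filters $H_\vartheta$ replace the zero-order hold, which would leave a ripple of order $h^2$ between samples.

**Lemma IV.2.** If $\Pi a_k=a_k$ for all $k$ and $z=a-\ell(\zeta)(\mathcal L_kz_k)_k$, then $\|z\|_h\le C\|Fa\|_h$.

*Proof.* In the switching case write $\mathcal L_k=c(\Pi+\Delta_k)$. Solving for $z$ gives
$$z=\frac{1-q^2}{1-q^2F}\,Fa-\frac{1-F}{1-q^2F}\,(\Delta_kz_k)_k .$$
On $\mathbb D_h$,
$$q\Big|\frac{1-F}{1-q^2F}\Big|=\Big|\frac{q-qF}{1-q\cdot qF}\Big|\le\frac{q+\tilde q}{1+q\tilde q}<1 .$$
The claim follows by absorbing the last term on finite truncations of $z$.

In the fixed case, diagonalize $\mathcal L$. For $\lambda\in[\lambda_-,\lambda_+]$ we have $(1-q)^2\le(\lambda\gamma)^{-1}\le(1+q)^2$. Hence $(\lambda\gamma)^{-1}=1+q^2-2q\cos\phi$ for some real $\phi$, and
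$$\frac1{1+\lambda\ell}=\frac{F}{\lambda\gamma(1-qe^{i\phi}F)(1-qe^{-i\phi}F)} .$$
The factor multiplying $F$ is bounded by $4/(1-\tilde q)^2$ on $\mathbb D_h$. ∎

### B. Step 2: Transverse Dynamics

**Theorem IV.1.** Let Assumption A hold, let $h$ be small, and apply (8) to (2). If $\bar x(t)\in\mathcal K$ on $[0,T]$, then
$$\Big(\int_0^Te^{-2(T-t)}\|x^\perp(t)\|^2dt\Big)^{1/2}\le e^{-(1-2\eta)\mu}+C\,\mathcal B, \tag{9}$$
$$\|x^\perp(T)\|\le e^{-(1-2\eta)\mu}+Ch^{-1/2}\mathcal B, \tag{10}$$
where $\mathcal B=e^{-T}h^{1/4}\big(\sqrt h+\|x^\perp(0)\|\big)+\nu_*$. If $\bar x$ never leaves $\mathcal K$, the inputs are bounded.

In particular, the noise gain in (9) is bounded independently of $h$ and $N$.

*Proof.* Put $X^2=\int_0^Te^{2t}\|x^\perp\|^2dt$ and $v=\Pi(f_i(t,x_i))_i$. Then
$$\dot x^\perp=v-\dot U,\qquad\|v-g(t,\bar x)\|\le\kappa\|x^\perp\|,\qquad|\dot{\bar x}-\bar f(t,\bar x)|\le\kappa\|x^\perp\|. \tag{11}$$

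*(a) Spectrum of the mismatch.* The signal $g(t,\bar x(t))$ need not be analytic, because $\bar x$ only approximately follows the averaged dynamics. We show that its spectrum decays exponentially up to a remainder controlled by $X$.

Let $\xi=\bar x$ on $[0,T]$, and continue $\xi$ by the averaged dynamics, so that it stays in $\mathcal K$. Set $g_p(t)=\mathcal D^pg(t,\xi(t))$. By (5) and (11),
$$\|\dot g_p-g_{p+1}\|\le\kappa Mp!\,\tau^{-p}\|x^\perp\|1_{[0,T]} .$$

Introduce the entire cutoff
$$\chi(t)=\pi^{-1/2}\int_{-\infty}^{T+\sqrt m}e^{-(t-t')^2}dt' .$$
It is decreasing on the real line, satisfies $0\le1-\chi\le e^{-m}$ on $[0,T]$, and obeys $|\chi(z)|\le e^{(\operatorname{Im}z)^2}\chi(\operatorname{Re}z)$. Cauchy's estimate gives $|\chi^{(j)}(t)|\le e^{\tau^2}j!\,\tau^{-j}\chi(t-\tau)$.

For $t\ge0$ define $E_p=\sum_{j\le p}\binom pj\chi^{(j)}g_{p-j}$ and $R_p=\dot E_p-E_{p+1}$. Leibniz's rule yields
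$$\|E_p\|\le C(p+1)!\,\tau^{-p}\chi(t-\tau),\qquad\|R_p\|\le C(p+1)!\,\tau^{-p}\|x^\perp\|1_{[0,T]}. \tag{12}$$
Integrating by parts on $[0,\infty)$, we obtain for every $p$
$$\hat E_0=s^{-p}\hat E_p+\sum_{j<p}s^{-j-1}\big(E_j(0)+\hat R_j\big).$$

At each frequency choose $p=\lfloor\sigma|s|\rfloor$. Then $|s|^{-j}\le\sigma^j/j!$ for $j\le p$. Stirling's bound gives $|s|^{-p}\le e^2(p+1)e^{-\sigma|s|}\sigma^p/p!$. Therefore
$$\|\hat E_0\|\le e^{2-\sigma|\omega|}\sum_{p\ge0}\frac{(p+1)\sigma^p}{p!}\|\hat E_p\|+\frac1{|s|}\sum_{j\ge0}\frac{\sigma^j}{j!}\big(\|E_j(0)\|+\|\hat R_j\|\big). \tag{13}$$

Define a continuous function $w$ by $w=0$ for $t\le-h$ and
$$\dot w=x^\perp(0)/h\ \text{ on }(-h,0),\qquad\dot w=v\ \text{ on }(0,T),\qquad\dot w=E_0\ \text{ on }(T,\infty).$$
On $(0,T)$ we have $\|\dot w-E_0\|\le\kappa\|x^\perp\|+Me^{-m}$. Also $\int e^{2t}\chi(t-\tau)^2dt\le Ce^{2T+2\sqrt m}$. Since $\sigma<\tau$, the series in (13) can be summed using (12) and Plancherel's theorem. This gives
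$$\|\widehat{\dot w}\|\le e^{-\sigma|\omega|}A_1(\omega)+A_2(\omega)+\frac C{|s|}+\frac{C\|x^\perp(0)\|}{1+h|\omega|}, \tag{14}$$
with $\|A_1\|_2\le Ce^{T+\sqrt m}$ and $\|A_2\|_2\le C(X+e^{T-m})$.

*(b) Filtering.* Each $\Psi$ in (7) has the form $\sum_l\alpha_le^{-st_l}$, with $t_l\ge0$, $\sum|\alpha_l|e^{t_l}<\infty$ and $\sum\alpha_l=0$. Let $\psi(t)=\sum_l\alpha_lw(t-t_l)$. This is the convolution of $\dot w$ with the kernel $-\sum_{t_l>t}\alpha_l$, $t\ge0$, which is integrable against $e^t$. Hence $e^t\psi\in H^1$ and $\hat\psi=\Psi\,\widehat{\dot w}/s$.

Put $\Gamma=(1+h|\omega|)|s|^{-1}\min\{1,e^{\sigma|\omega|-m}\}$. Splitting at $\sigma|\omega|=m/2$ and using $h\le Cm^{-2}$, we find
$$\Gamma e^{-\sigma|\omega|}\le2e^{-m},\qquad\Gamma\le\frac Cm,\qquad\Big\|\frac\Gamma s\Big\|_2\le\frac C{m^{3/2}},\qquad\Big\|\frac\Gamma{1+h|\omega|}\Big\|_2\le\frac C{m^{1/2}} .$$
By (1), (7) and (14),
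$$\|(\psi(kh))_k\|_h\le C\Big(\frac Xm+Y\Big),\qquad Y=e^{T+\sqrt m-m}+m^{-3/2}+m^{-1/2}\|x^\perp(0)\|. \tag{15}$$
As $w(kh)=0$ for $k<0$, this bounds the sequences $Fw$ and $\big(w(kh-\vartheta h)-(H_\vartheta w)_k\big)_k$, where filters act on the samples of $w$.

*(c) Closing the loop.* Set the noise to zero after time $T$. Let $\tilde x=w-\tilde U$, where (8) generates $\tilde U$ from the measurements $\mathcal L_k(\tilde x(kh)+\nu_k)$. By causality, $\tilde x=x^\perp$ on $[0,T]$. Apply Lemma IV.2 to $z_k=\tilde x(kh)+\Pi\nu_k$ and $a_k=w(kh)+\Pi\nu_k$. It gives
$$\|\tilde x\|_h\le C\big(\|Fw\|_h+e^T\nu_*\big).$$
Between samples,
$$\tilde x(kh-\vartheta h)=w(kh-\vartheta h)-(H_\vartheta w)_k+(H_\vartheta\tilde x)_k .$$
Thus, for every $\vartheta\in[0,1]$,
$$h\sum_{k\ge1}e^{2kh}\|\tilde x(kh-\vartheta h)\|^2\le C\big(X/m+Y+e^T\nu_*\big)^2. \tag{16}$$

The integral of the left side over $\vartheta$ is at least $X^2$. For small $h$ we absorb $X/m$ and obtain $X\le C(Y+e^T\nu_*)$. Keeping only the term of (16) with $kh-\vartheta h=T$ gives the same bound for $\sqrt h\,e^T\|x^\perp(T)\|$. Since $Ch^{-1/2}e^{\sqrt m-m}\le e^{-(1-2\eta)\mu}$ for small $h$, both (9) and (10) follow.

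Finally, if $\bar x$ stays in $\mathcal K$, then $x^\perp$ and $v$ are bounded, and so is $U_k-U_{k-1}$. We have $u(kh-\vartheta h)=h^{-1}(\partial_\vartheta H_\vartheta\,U)_k$. By (7), $H_\vartheta(1)=1$, so $\partial_\vartheta H_\vartheta$ is $1-\zeta$ times a stable filter that depends continuously on $\vartheta$. Hence $u$ is bounded. ∎

### C. Step 3: Linear and Nonlinear Node Dynamics

It remains to confine the average. Both corollaries take $\nu_*=0$.

**Corollary IV.1.** For small $h$, depending also on $\rho_0$, protocol (8) gives
$$\|x^\perp(t)\|\le e^{-(1-2\eta)\mu}+Ch^{-1/4}e^{-t}\qquad(t\ge0)$$
for every linear network with $\|x(0)\|\le1$. Here $C$ may also depend on $\rho_0$.

*Proof.* The interval $\mathcal K=\{|\xi|\le2+M/\rho_0\}$ is forward invariant. With $\rho=(\rho_i)_i$,
$$\mathcal D^pg=\Big(\bar\rho^{\,p}\xi+\sum_{j<p}\bar\rho^{\,p-1-j}\bar\delta^{(j)}\Big)\Pi\rho+\Pi\delta^{(p)} .$$
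We have $\kappa^l\le e^{\kappa\tau}l!\,\tau^{-l}$ and $\sum_{j<p}j!(p-1-j)!\le p!$. Hence (5) holds with the same $\tau$ and a larger $M$.

As long as $\bar x\in\mathcal K$, (11) gives
$$|\bar x(T)|\le1+\frac M{\rho_0}+\kappa\int_0^Te^{-\rho_0(T-t)}\|x^\perp\|\,dt .$$
Splitting the integral into unit intervals and using (9) shows that it is $O(h^{1/4})$, uniformly in $T$. So $\bar x$ never reaches the boundary of $\mathcal K$, and (10) applies at all times. ∎

For a given finite network, the global Lipschitz condition can be dropped.

**Corollary IV.2.** Let $f_1,\dots,f_N$ be time-invariant and real analytic on $\mathbb R^d$. Suppose $V\in C^1$, the set $\mathcal K=\{V\le1\}$ is compact, and $\nabla V\cdot\bar f<0$ on $\{V=1\}$. Then (5) holds for some $M$ and $\tau$.

Fix $x(0)$ with $V(\bar x(0))<1$. Apply $u=-y_k/(ch)$ for $\lceil\log h/\log q_s\rceil$ samples, and then start (8). For small $h$, depending on these data, the state and input are bounded and
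$$\limsup_{t\to\infty}\|x^\perp(t)\|\le e^{-(1-2\eta)\mu}.$$

*Proof.* Let $\Phi_t$ be the flow of $\bar f$. For some $\tau>0$, the function $g(\Phi_t(\xi))=\sum_p\mathcal D^pg(\xi)t^p/p!$ is holomorphic and bounded for $|t|<\tau$ and $\xi$ in a complex neighborhood of $\mathcal K$. Cauchy's estimates give (5).

Cut off the $f_i$ smoothly at distances greater than $\sqrt N(\|x^\perp(0)\|+1)$ from $\mathcal K$, making them bounded and Lipschitz. During the initial phase,
$$x^\perp(kh+\vartheta h)=(I-\vartheta\mathcal L_k/c)\,x^\perp(kh)+O(h).$$
On $\mathbf 1^\perp$ this matrix has norm at most $1$, and at most $q_s$ when $\vartheta=1$. So $\|x^\perp\|\le\|x^\perp(0)\|+O(h)$ throughout the phase, which ends with $\|x^\perp\|=O(h)$. Meanwhile $\bar x$ moves by $O(h\log(1/h))$.

Afterwards, (10) gives $\|x^\perp\|=O(h^{1/4})$ while $\bar x\in\mathcal K$. By (11), $\bar x$ cannot reach $\{V=1\}$. The cutoff is therefore never active, and Theorem IV.1 holds for all times. ∎

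## V. Limits of Performance

Fix $\eta\in(0,1/2)$, let $\nu_*=0$, and put $\mu'=(1+\eta)\mu$. For a horizon of $n$ samples, let $\omega_j=2\pi j/(nh)$, $j=1,\dots,J$, be all the positive frequencies of this form with $\tau\omega_j\le\mu'$. Take $h$ so small that $2J<n$ for every $n$ and
$$\sqrt2\,h(\kappa+\mu'/\tau)\le M. \tag{17}$$
For $\Sigma_n=\sum_{j\le J}(\mu'-\tau\omega_j)$, a Riemann sum gives
$$\lim_{n\to\infty}\frac{2\Sigma_n}n=\frac{h\mu'^2}{2\pi\tau}=(1+\eta)^2\log\frac1q. \tag{18}$$

We prescribe the uncontrolled motion $w$ by taking $\delta=\dot w-\mathbf Pw$ and $x(0)=w(0)$. Then $x=w+x^u$, where the response $x^u(kh)$ to the input depends only on $y_0,\dots,y_{k-1}$.

### A. Switching Graphs

**Theorem V.1.** Let $q=q_s$ and let $h$ be small. For every $k_0\ge1$ there is $N_0$ with the following property. For all $N\ge N_0$, all poles $|\rho_i|\le\kappa$ and every causal controller, there are disturbances obeying (4), Laplacians in $\Omega_N$ and a time $k\ge k_0$ such that, from $x(0)=0$,
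$$\|x^\perp(kh)\|\ge e^{-(1+2\eta)\mu}.$$

*Proof.* We feed the controller fictitious measurements that hide part of the state, and then show that admissible graphs produce exactly these measurements. Fix $q_0=q^{1+\eta}$ and $q_1\in(q_0,q)$.

*(a) The hidden component.* Define a curve in $\mathbb R^{2J}$ by
$$a(t)=h\sqrt{2/n}\;Q\,\big(e^{-\tau\omega_j}\cos\omega_jt,\ e^{-\tau\omega_j}\sin\omega_jt\big)_{j\le J}.$$
Here $Q$ is an orthogonal projection of corank at most $k_0$, chosen so that $a_k:=a(kh)$ vanishes for $k<k_0$. Since $(\tau\omega)^pe^{-\tau\omega}\le p!$,
$$|a^{(p)}|\le hp!\,\tau^{-p},\qquad|a^{(p+1)}|\le h(\mu'/\tau)\,p!\,\tau^{-p}. \tag{19}$$
Discrete orthogonality gives
$$\sum_{k<n}a_ka_k^T=h^2Q\operatorname{diag}\{e^{-2\tau\omega_j}I_2\}\,Q. \tag{20}$$

Embed $\mathbb R^{2J}$ in $\mathbb R^D$, where $D\ge2J+n+2$ and $q_0<q_1(1-n/D)$. Choose orthonormal vectors $\epsilon_0,\dots,\epsilon_{n-1}$ orthogonal to $\mathbb R^{2J}$. Starting from $\mathcal V_0=\{0\}$, let $b_k$ be the projection of $a_k$ onto $\mathcal V_k^\perp$, and set
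$$\beta_k=\frac{q_0|b_k|}{\sqrt{1-q_0^2}},\qquad\mathcal V_{k+1}=\mathcal V_k+\mathbb R(a_k+\beta_k\epsilon_k).$$
Let $b_k'$ be the projection of $b_k$ onto $\mathcal V_{k+1}^\perp$. The new direction in $\mathcal V_{k+1}$ is $b_k+\beta_k\epsilon_k$, so
$$|b'_k|=q_0|b_k|,\qquad a_k-b'_k\in\mathcal V_{k+1}.$$
By induction, every nonzero vector of $\mathcal V_k$ has a nonzero component along some $\epsilon_j$. Hence $\beta_k>0$ whenever $a_k\ne0$.

By Gram–Schmidt, the Gram determinant of the vectors $a_k+\beta_k\epsilon_k$ with $a_k\ne0$ equals $\prod(|b_k|^2+\beta_k^2)=\prod(\beta_k^2/q_0^2)$. Dividing by $\prod\beta_k^2$ and using $\det(I+A^TA)=\det(I+AA^T)$ gives
$$\det\Big(I+\sum_{a_k\ne0}\beta_k^{-2}a_ka_k^T\Big)\le q_0^{-2n}.$$
If every $\beta_k$ were at most $he^{-\mu'}$, then (20) and eigenvalue interlacing would make the left side at least $\exp(4\Sigma_n-2k_0\mu')$. For large $n$ this contradicts (18). Fix such an $n$, and then $D$. As $h$ is small, there is $k_*\in[k_0,n)$ with
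$$|b_{k_*}|\ge2e^{-(1+2\eta)\mu}. \tag{21}$$

*(b) Fictitious measurements.* Let $Z_1,\dots,Z_N$ be independent and uniform on the unit sphere of $\mathbb R^D$. Write $Z(b)=(\sqrt D\,b\cdot Z_i)_i$, and take $w(t)=Z(a(t))$. Run the controller on the recursively defined data
$$x_k=Z(a_k)+x^u(kh),\qquad y_k=c\,\Pi\big(x_k-Z(b'_k)\big). \tag{22}$$

Let $\mathcal F_k$ be generated by the projections of the $Z_i$ onto $\mathcal V_k$. By induction, $y_k$ is $\mathcal F_{k+1}$-measurable. Therefore
$$\Pi x_k=\phi_k+\Pi Z(b_k),$$
where $\phi_k$ is $\mathcal F_k$-measurable and has zero average. Given $\mathcal F_k$, the projections $Z'_i$ of the $Z_i$ onto $\mathcal V_k^\perp$ are independent and uniform on spheres of known radii.

Below, $o(1)$ refers to $N\to\infty$. The estimates hold with probability tending to one, uniformly over controllers and poles. The law of large numbers gives
$$\frac DN\sum_iZ_iZ_i^T=I+o(1),\qquad\frac1N\sum_iZ_i=o(1). \tag{23}$$
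In particular $\|Z(b)\|\le\sqrt2|b|$ for all $b$, so (17) and (19) imply (4). Chebyshev's inequality, conditionally on $\mathcal F_k$, gives $|\langle\phi_k,Z(b_k)\rangle|\le o(1)\|\phi_k\|$. Hence
$$\|\Pi x_k\|^2\ge\tfrac12\|\phi_k\|^2+|b_k|^2-o(1). \tag{24}$$

*(c) Realization by Laplacians.* We claim that, if $b_k=0$ or $\|\phi_k\|\le1$, some $\mathcal L_k\in\Omega_N$ satisfies $\mathcal L_kx_k=y_k$. If $b_k=0$, take $c\Pi$.

Otherwise, let $\mathbf R$ be a symmetric orthogonal map of $\mathcal V_k^\perp$ with $\mathbf Rb_k=b'_k/q_0$. Put $D_k=\dim\mathcal V_k^\perp$ and $\theta=q_0D/(q_1D_k)<1$. Define
$$W_{ij}=\frac{1-\theta^2|Z_i'|^2|Z_j'|^2}{\big(1-2\theta\,\mathbf RZ'_i\cdot Z'_j+\theta^2|Z'_i|^2|Z'_j|^2\big)^{D_k/2}} .$$
This matrix is symmetric, with entries in $(0,(1-\theta)^{-D_k}]$. The entry $W_{ij}$ is the Poisson kernel of the unit ball of $\mathcal V_k^\perp$, at the interior point $\theta|Z'_j|\mathbf RZ'_i$ and the boundary point $Z'_j/|Z'_j|$. That kernel reproduces constant and linear functions. Thus, for $j\ne i$,
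$$\mathbb E[W_{ij}\mid\mathcal F_k,Z_i']=1,\qquad\mathbb E[W_{ij}Z'_j\mid\mathcal F_k,Z'_i]=\theta|Z'_j|^2\,\mathbf RZ'_i .$$
By (23), $N^{-1}\sum_j|Z'_j|^2=D_k/D+o(1)$. We conclude that, uniformly over all entries,
$$\frac{W\mathbf 1}N=\mathbf 1+o(1),\qquad\frac{W\phi_k}N=o(1)\|\phi_k\|,\qquad\frac{WZ(b_k)}N=\frac{Z(b_k')}{q_1}+o(1). \tag{25}$$
Indeed, in row $i$ the terms $j\ne i$ are conditionally independent. Hoeffding's inequality bounds the probability of a deviation $N^{-1/3}$, multiplied by $\|\phi_k\|$ in the second sum, by $2e^{-c'N^{1/3}}$ with a fixed $c'>0$. The term $j=i$ is negligible because $|\phi_{k,i}|\le\sqrt N\|\phi_k\|$. A union bound over $i$ and $k<n$ gives (25).

Set
$$\mathcal L^0=c\big(\Pi-q_1\Pi W\Pi/N\big).$$
By (25), $(\Pi W\Pi)_{ij}=W_{ij}-1+o(1)$. So the off-diagonal entries of $\mathcal L^0$ are at most $-c(1-q_1-o(1))/N$. The spectral norm of $W$ is at most its largest row sum, so that of $\mathcal L^0-c\Pi$ is at most $cq_1+o(1)$. When $\|\phi_k\|\le1$, (25) also shows that $z=y_k-\mathcal L^0x_k$ has entries that are uniformly $o(1)$. Its average is zero.

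To remove this residual, let $\varphi=\Pi Z(b_k)$. Its entries are bounded, and $\alpha=\langle\varphi,x_k\rangle=|b_k|^2+o(1)$. Define
$$\mathcal L_k=\mathcal L^0+\frac1N\Big(\frac{z\varphi^T+\varphi z^T}\alpha-\frac{\langle z,\Pi x_k\rangle}{\alpha^2}\varphi\varphi^T\Big).$$
This matrix is symmetric, annihilates $\mathbf 1$, and satisfies $\mathcal L_kx_k=y_k$. The correction has entries $o(1/N)$, and hence spectral norm $o(1)$. Since $q_1<q<1$, we have $\mathcal L_k\in\Omega_N$ for large $N$.

*(d) Conclusion.* Fix an outcome on which all these estimates hold. Let $k$ be the first index $\ge k_0$ with $\|\phi_k\|>1$ or $k=k_*$. Part (c) realizes every earlier measurement, because $b_j=0$ for $j<k_0$. By induction, the true closed loop with these Laplacians reproduces (22), so $x(kh)=x_k$. The theorem follows from (21) and (24). ∎

### B. Fixed Graphs

**Theorem V.2.** Let $q=q_f$ and let $h$ be small. Fix $N\ge2$, poles $|\rho_i|\le\kappa$, a linear causal controller and $k_0\ge1$. There are $\lambda\in[\lambda_-,\lambda_+]$, a sinusoidal disturbance obeying (4), a state $\|x(0)\|\le1$ and a time $k\ge k_0$ such that, on the fixed graph $\mathcal L=\lambda\Pi$,
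$$\|x^\perp(kh)\|\ge e^{-(1+2\eta)\mu}.$$

*Proof.* Consider sequences of length $n$ in $\mathbf 1^\perp$, with squared norm $n^{-1}\sum_k\|z_k\|^2$. For $w\perp\mathbf 1$, the samples satisfy $x^\perp=w+\lambda\mathbf Ax^\perp$, where $\mathbf A$ is strictly block lower triangular and independent of $\lambda$. Put $S_\lambda=(I-\lambda\mathbf A)^{-1}$.

Let $v_1,\dots,v_{N-1}$ be an orthonormal basis of $\mathbf 1^\perp$. The samples of the signals $\varphi=\sqrt2\cos(\omega_jt)v_l$ and $\varphi=\sqrt2\sin(\omega_jt)v_l$ are orthonormal. Complete them to an orthonormal basis, and let $\mathsf p(\lambda)$ be the principal minor of $S_\lambda$ indexed by them.

Since $\det(I-\lambda\mathbf A)=1$, Jacobi's identity equates $\mathsf p(\lambda)$ with the complementary minor of $I-\lambda\mathbf A$. It is therefore a polynomial of degree at most $n(N-1)$, with $\mathsf p(0)=1$. The extremal property of the Chebyshev polynomials $T_l$ gives
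$$\max_{[\lambda_-,\lambda_+]}|\mathsf p|\ge\frac1{T_{n(N-1)}\big((q+q^{-1})/2\big)}\ge q^{n(N-1)}. \tag{26}$$

Suppose the theorem fails. By (17), each test signal $w=he^{-\tau\omega_j}\varphi$ is admissible. The first $k_0$ errors are bounded independently of $n$, $j$ and $\lambda$. For large $n$, each response thus has norm at most $2e^{-(1+2\eta)\mu}\le he^{-\mu'}$. So $S_\lambda\varphi$ has norm at most $e^{\tau\omega_j-\mu'}$. Hadamard's inequality gives $|\mathsf p(\lambda)|\le e^{-2(N-1)\Sigma_n}$ on the whole interval, contradicting (18) and (26). ∎

**Remark V.1.** Theorem III.1 can be written as
$$\frac{\log^2(1/\varepsilon)}{2\pi\tau}\sim\frac1h\log\frac1q .$$
The left side is the $\varepsilon$-entropy per unit time of signals analytic in a strip [25]. The right side is the decay rate of optimally tuned proportional consensus for $q=q_s$, and of its Chebyshev acceleration for $q=q_f$. The consensus rate of identical integrators thus acts as a capacity for absorbing heterogeneity.

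## VI. Example

Take $\lambda_-=5$ and $\lambda_+=20$, which covers a ring of six nodes with weights $5$. Then $q_f=1/3$ and $q_s=3/5$. Use the poles $\{-2,0,0,-4,0,-6\}$ from the example in [1], and disturbances obeying (4) with $\tau=1$. For small $\eta$ and then small $h$, Corollary IV.1 gives a steady-state error below $e^{-2.6/\sqrt h}$ on a fixed ring. If the nodes are rearranged on the ring at every sample, the error is below $e^{-1.7/\sqrt h}$.

For comparison, consider the sampled PID law $\alpha+\beta h/(1-\zeta)+\gamma_D(1-\zeta)/h$ with a zero-order hold and any stabilizing gains. Even for identical poles $\rho$, each transverse mode has sensitivity
$$\frac{(1-e^{\rho h}\zeta)(1-\zeta)}{\mathsf b(\zeta)},$$
where $\mathsf b$ has degree at most three, $\mathsf b(0)=1$, and no zeros in the unit disc. Hence $|\mathsf b|\le8$ on the unit circle. A transverse disturbance of amplitude $A$ and fixed frequency $\omega$ therefore leaves an error amplitude of at least $(1+o(1))A\omega h^2/8$.

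As a nonlinear example, take Lorenz oscillators with different positive parameters. Their average is again a Lorenz system, which has a trapping ellipsoid. Corollary IV.2 synchronizes them to within $e^{-c'/\sqrt h}$ for some $c'>0$, whether or not the common motion is chaotic.

## VII. Conclusions and Future Work

We have found the exact exponent of the best worst-case accuracy of sampled diffusive coupling, for heterogeneous first-order agents with analytic disturbances. On switching graphs, one linear filter copied at every node matches the exponent of the best centralized nonlinear controller. The same filter handles analytic nonlinear agents under Assumption A, with a bounded noise gain in the sense of (9).

The results are asymptotic in $h$, and we have not estimated how small $h$ must be in practice. The lower bound for nonlinear controllers uses large, dense, switching graphs and time-varying disturbances. It leaves open what such controllers can achieve on sparse or fixed graphs, or for autonomous agents whose models could be learned.

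## References

[1] D. Burbano and M. di Bernardo, "Distributed PID control for consensus of homogeneous and heterogeneous networks," arXiv:1409.2324.

[2] R. Olfati-Saber, J. A. Fax and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, 2007.

[3] P. Wieland, R. Sepulchre and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, 2011.

[4] J. Kim, J. Yang, H. Shim, J.-S. Kim and J. H. Seo, "Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents," *IEEE Trans. Autom. Control*, 2016.

[5] E. Panteley and A. Loría, "Synchronization and dynamic consensus of heterogeneous networked systems," *IEEE Trans. Autom. Control*, 2017.

[6] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," arXiv:1804.00638.

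[7] D. Burbano and M. di Bernardo, "Multiplex PI-control for consensus in networks of heterogeneous linear agents," arXiv:1506.00880.

[8] D. Liuzza, D. V. Dimarogonas and K. H. Johansson, "Generalized PID synchronization of higher order nonlinear systems with a recursive Lyapunov approach," *IEEE Trans. Control Netw. Syst.*, 2018.

[9] F. Chen, "Order-adaptive distributed integral control," arXiv:2609.00688.

[10] H. Shim, J. G. Lee and B. D. O. Anderson, "Adaptation of parameters in heterogeneous multi-agent systems," arXiv:2509.00801.

[11] M. Coraggio, P. DeLellis and M. di Bernardo, "Distributed discontinuous coupling for convergence in heterogeneous networks," *IEEE Control Syst. Lett.*, 2021.

[12] J. G. Lee, S. Trenn and H. Shim, "Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling," arXiv:2012.14580.

[13] R. Aldana-López, R. Aragüés and C. Sagüés, "EDCHO: High order exact dynamic consensus," *Automatica*, 2021.

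[14] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, 2003.

[15] J. Heo, H. Shim and J. G. Lee, "Toward a decentralized design framework for discrete-time distributed algorithms via their emergent dynamics," arXiv:2610.29656.

[16] B. Van Scoy, R. A. Freeman and K. M. Lynch, "Feedforward estimators for the distributed average tracking of bandlimited signals in discrete time with switching graph topology," *Proc. IEEE CDC*, 2016.

[17] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Autom. Control*, 2011.

[18] B. Van Scoy and G. Bianchin, "Temporal variabilities limit convergence rates in gradient-based online optimization," arXiv:2510.12512.

[19] L. Madden, S. Becker and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400.

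[20] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, 1985.

[21] T. Qi, L. Qiu and J. Chen, "MAS consensus and delay limits under delayed output feedback," *IEEE Trans. Autom. Control*, 2017.

[22] A. I. Neishtadt, "The separation of motions in systems with rapidly rotating phase," *J. Appl. Math. Mech.*, 1984.

[23] C. S. Güntürk, "One-bit sigma-delta quantization with exponential accuracy," *Comm. Pure Appl. Math.*, 2003.

[24] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[25] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, 1959.

## Appendix A: Proof of Lemma II.1

Let $\Phi_0(\omega)=e^{2(1-|\omega|)_+}-1$. The product $(1+\omega^2)\Phi_0$ is a continuous function of $(1+\omega^2)^{-1}\in[0,1]$. Approximating it from above by a polynomial in that variable gives an even rational function $\Phi$ with
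$$\Phi_0\le\Phi\le\Phi_0+\frac{2\eta}{\pi(1+\omega^2)} .$$
Spectral factorization gives $1/(1+\Phi)=|B(i\omega)|^2$, where $B(s)=\prod_j(s+\alpha_j)/(s+\beta_j)$ is real and $\operatorname{Re}\alpha_j,\operatorname{Re}\beta_j>0$. Integrating the logarithm factor by factor, over symmetric intervals, yields Bode's formula
$$B_1=\sum_j(\beta_j-\alpha_j)=\frac1{2\pi}\int\log(1+\Phi)\,d\omega .$$
Since $\int\log(1+\Phi_0)\,d\omega=2$, the last integral is at most $2+2\eta$. ∎

## Appendix B: Proof of Lemma IV.1

*The filter $F$.* The first factor in (6) is a squared Blaschke factor in the variable $r\zeta$. For $\zeta\in\mathbb D_h$ the argument of $B$ lies in the closed right half-plane, where $|B|\le1$. So $|G|\le1$ on $\mathbb D_h$. As $h\to0$,
$$-\log G(0)=2h+m\big(B_1\varpi+O(\varpi^2)\big)\longrightarrow\pi B_1(1-\eta)\log\frac1q\le(1-\eta^2)\log\frac1q .$$
This proves part 1.

At $\zeta=e^{-sh}$, the argument of $B$ is $i\tan(\omega h/2)/\varpi$. For $\sigma|\omega|\le m$, convexity of the tangent bounds its modulus by $\sigma|\omega|/m$. Hence $|G|\le e^{\sigma|\omega|-m}$ there. Together with $F(1)=0$, this proves (7) for $F$.

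For $|\zeta-1|\ge1/4$, the first factor of (6) is $1+O(h)$ and the value of $B$ is $1+O(\varpi)$. Since $m\varpi=O(1)$,
$$C^{-1}\le|F(\zeta)|\le C\qquad(|\zeta-1|\ge1/4). \tag{27}$$

*The hold.* On $|\zeta-1|<1$ let $j_\vartheta=\zeta^\vartheta-(1-\vartheta)-\vartheta\zeta$, using the principal branch. Let $\Lambda_\vartheta$ be the sum of the principal parts of $j_\vartheta/F$ at the zeros of $F$, and set
$$H_\vartheta=1-\vartheta+\vartheta\zeta+F\Lambda_\vartheta .$$
This filter is real and rational, with the denominator of $F$. Its numerator has degree $O(m)$ and is smooth in $\vartheta$. As $j_0=j_1=0$, we have $H_0=1$ and $H_1=\zeta$.

For $|\zeta-1|\ge1/2$,
$$\Lambda_\vartheta(\zeta)=\frac1{2\pi i}\oint_{|z-1|=1/4}\frac{j_\vartheta(z)}{F(z)}\,\frac{dz}{\zeta-z},$$
so $|\Lambda_\vartheta|\le C$ there by (27). The function $j_\vartheta/F-\Lambda_\vartheta$ is holomorphic on $|\zeta-1|\le1/2$ and bounded by $C$ on the boundary. The maximum principle gives
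$$|\zeta^\vartheta-H_\vartheta(\zeta)|\le C|F(\zeta)|\qquad(\zeta\in\mathbb D_h,\ |\zeta-1|\le1/2). \tag{28}$$
These two bounds and part 1 show that $|H_\vartheta|\le C$ on $\mathbb D_h$, which proves part 2.

By (28), $H_\vartheta(1)=1$. If $\sigma|\omega|\le m$, then $\zeta=e^{-sh}=1+O(\sqrt h)$ and $\zeta^\vartheta=e^{-s\vartheta h}$, so (7) for the hold follows from (28) and (7) for $F$. At all other frequencies it follows from boundedness. ∎
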